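\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newproof{proof}{Proof}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\x}{\mathbf{x}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dl}{\boldsymbol{\delta}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\begin{frontmatter}
\title{Damped ISP: Achieving Optimal Regret with Constant Significance
Thresholds and Logarithmic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Significance filters reduce the traffic of distributed SGD by holding back the
update of a parameter until it exceeds a threshold. For the
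Insignificance-bounded Synchronous Parallel (ISP) model of \textsc{MLLess},
Gimeno Sarroca and S\'anchez-Artigas gave an $\bigO(\sqrt T)$ regret bound when
the threshold decays as $v/\sqrt t$. With $P$ workers and $n$ parameters, their
bound grows as $Pn^{3/2}v$, and it comes with no guarantee on traffic. We keep
their filter and add two optimizations. The first multiplies broadcast updates by
a weight $\gamma\le 1/(2P-1)$. This yields regret $\bigO(LD\sqrt{PT})$ for convex
$L$-Lipschitz losses and diameter $D$, whether or not the threshold decays. The
rate is optimal for synchronous workers, and any larger weight, up to the value
$1$ of ISP, can incur linear regret. The second lowers the step size as traffic
accumulates. If the threshold has an absolute floor $\theta$, the whole job then
broadcasts $\bigO(PD^2\theta^{-2}\log T)$ scalar entries, in any dimension and on
any loss sequence. We prove a matching lower bound, over long horizons, for all
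deterministic protocols with the same regret and replica consistency, even if
their messages have unlimited size.
\end{abstract}

\begin{keyword}
Distributed SGD \sep Significance filter \sep Regret \sep Communication complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

Communication has become a leading cost of distributed machine learning (ML),
especially across data centers~\cite{gaia} and on serverless platforms, where
updates travel through external storage~\cite{mlless}. One remedy is the
\emph{significance filter}. Each worker trains its own replica of the model,
accumulates its updates, and broadcasts an entry only when it is large relative to
the parameter that it modifies.

Gimeno Sarroca and S\'anchez-Artigas~\cite{mlless} built this filter into
\textsc{MLLess} under the name Insignificance-bounded Synchronous Parallel (ISP).
Their Theorem~1 states that SGD under ISP has regret $\bigO(\sqrt T)$ on convex
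losses, provided that the threshold decays as $v/\sqrt t$. Since the step size
decays at the same pace, a steady gradient crosses the threshold after a bounded
number of steps, however long the job has been running. This leads us to the
following question:
\begin{quote}\itshape
Can a significance filter attain $\bigO(\sqrt T)$ regret with a threshold that
does not vanish, and how little communication does it then need?
\end{quote}

To answer it, we introduce \emph{damped ISP}, which has the same filter and message
format as ISP, together with two optimizations. The first is a damped merge, under
which an update has full weight while it is private and a smaller weight once it
is shared. The second is a step size that reacts to the traffic seen so far.
Neither requires additional messages.

\medskip\noindent\textbf{Main insights.} We establish three results:
\begin{enumerate}
\item \emph{The threshold need not decay.} With merge weight $1/(2P-1)$, the regret
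is at most $2LD\sqrt{PT}$, independently of the thresholds and of the model size
(Theorem~\ref{thm:regret}). If the horizon is known, the bounded-diameter
assumption can be dropped too.
\item \emph{Damping is necessary, and $1/(2P-1)$ is the exact limit.} Both summing
and averaging the updates can give linear regret under a constant threshold. For
unmodified ISP, we remove the factor $n^{3/2}$ from the bound of~\cite{mlless} and
find the exact order of the regret under slower polynomial decay
(Theorem~\ref{thm:isp}).
\item \emph{Logarithmic traffic is sufficient and necessary.} For deterministic
protocols and long horizons, optimal regret with replicas that agree within
$2\theta$ per parameter costs $\Theta(PD^2\theta^{-2}\log T)$ broadcasts
(Theorems~\ref{thm:traffic} and~\ref{thm:lower}).
\end{enumerate}

\noindent\textbf{Roadmap.} \S\ref{sec:why} examines the existing guarantee.
\S\ref{sec:disp} defines damped ISP, and \S\ref{sec:opt} states what its two
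optimizations achieve. \S\ref{sec:eval} assesses their optimality, \S\ref{sec:rw}
covers related work, and \S\ref{sec:end} lists open problems. The theorems are
proved in the appendices.

\section{Why Does ISP Need a Vanishing Threshold?}\label{sec:why}

The analysis in~\cite{mlless} compares each replica with a ``true'' state that
contains all the updates, and pays for the difference at every step. With step size
$\eta/\sqrt t$, threshold $v/\sqrt t$ and diameter $D$ (written $\sqrt2\Delta$
there), it arrives at
\begin{equation}\label{eq:old}
R\le\Big(\eta L^2+\frac{D^2}{2\eta}+2(P-1)\,n^{3/2}\,vLD\Big)\sqrt T .
\end{equation}
The last term comes from the sum of the thresholds, and it reflects a real effect.
If all $P$ workers make the same correction in private, their broadcasts apply it
$P$ times. The model overshoots by an amount proportional to the threshold, and
this can recur indefinitely.

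\medskip\noindent\textbf{Limitations of regret alone.} The regret
in~\eqref{eq:old} evaluates each loss at the replica of the worker that receives
it. By this measure, workers that never communicate already achieve
$\bigO(LD\sqrt{PT})$~\cite{patel}, although their replicas may end up far apart. A
filter must do more, namely keep all the replicas close to one shared model. We
therefore account for three quantities together: regret, replica consistency and
traffic.

\section{Damped ISP}\label{sec:disp}

\subsection{Model Training}

There are $P\ge2$ workers and $C$ clocks. At each clock $c$, a prescribed set of
$b$ workers is active. The case $b=P$ is synchronous execution, and $b=1$ covers
the serial order used in the proof of~\eqref{eq:old}. We write $t_c:=bc$ for the
number of SGD steps through clock $c$, and $T:=bC$.

An active worker $p$ receives a convex loss $f_{p,c}:\mathbb R^n\to\mathbb R$ that
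is $L$-Lipschitz in the Euclidean norm $\norm{\cdot}$. For an inactive worker,
$f_{p,c}:=0$. Losses are otherwise arbitrary and may depend on the past. The
parameter space $X\subseteq\mathbb R^n$ is closed and convex, contains the initial
model $\x_0$, and has Euclidean projection $\Pi$. If $\tx_{p,c}$ is the replica of
worker $p$ at clock $c$, the regret against $\x^*\in X$ is
\[
R(\x^*):=\sum_{c=1}^C\rho_c,\qquad
\rho_c:=\sum_{p=1}^P\big(f_{p,c}(\tx_{p,c})-f_{p,c}(\x^*)\big).
\]

\subsection{Protocol Overview}

Besides its replica, each worker keeps a \emph{shared model} $\w_c$. It is computed
from the broadcasts alone, so all its copies coincide. Initially,
$\w_1=\tx_{p,1}=\x_0$. Given a merge weight $\gamma\in(0,1]$, every worker performs
three operations at clock $c$:
\begin{enumerate}
\item \emph{Local step.} It takes $\g_{p,c}\in\partial f_{p,c}(\tx_{p,c})$ and
forms its accumulated update $\dl_{p,c}$:
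\[
\hx_{p,c}:=\Pi(\tx_{p,c}-\eta_c\g_{p,c}),\qquad \hw_c:=\Pi(\w_c),\qquad
\dl_{p,c}:=\hx_{p,c}-\hw_c .
\]
\item \emph{Filter.} It declares entry $i$ significant if
\begin{equation}\label{eq:filter}
|\dl_{p,c}[i]|>\max\big\{v_c\,|\hx_{p,c}[i]|,\ \theta_c\big\}.
\end{equation}
It broadcasts the significant entries as a sparse vector $\m_{p,c}$, and retains
$\rr_{p,c}:=\dl_{p,c}-\m_{p,c}$.
\item \emph{Merge.} It sets
\begin{equation}\label{eq:merge}
\w_{c+1}:=\hw_c+\gamma\sum_{q=1}^P\m_{q,c},\qquad
\tx_{p,c+1}:=\w_{c+1}+\rr_{p,c}.
\end{equation}
\end{enumerate}
The relative threshold $v_c\in[0,1]$ and the optional floor $\theta_c\ge0$ are
common to all workers. They may be chosen adaptively and need not be monotone.

With $\gamma=1$, $\theta_c=0$ and no projection, a replica consists of $\x_0$, all
the updates of its owner, and the significant updates of the other workers. This
is ISP. The projection enforces the boundedness that~\cite{mlless} assumes, and it
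has no effect on a run that stays in $X$. In general a merge may move a replica
outside $X$, which is why the losses are defined on $\mathbb R^n$.

\medskip\noindent\textbf{Consistency.} For every $\gamma$, the retained entries are
insignificant, so the guarantee of ISP is preserved:
\begin{equation}\label{eq:cons}
|\tx_{p,c+1}[i]-\w_{c+1}[i]|\le\max\big\{v_c|\hx_{p,c}[i]|,\ \theta_c\big\}
\quad\text{for all }p,c,i.
\end{equation}

\section{Optimizations}\label{sec:opt}

\subsection{Damped Merge}

\noindent\textbf{Overview.} We regard the system as $P$ replicas of mass one,
together with a shared model of mass $1/\gamma-P$. A merge preserves the center of
mass. Moreover, because all workers use the same filter, a broadcast entry is
larger in magnitude than every retained entry of the same sign in that coordinate.
For $\gamma\le1/(2P-1)$, this ordering implies that a merge cannot increase the
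spread around the center. The thresholds then disappear from the regret bound.

\begin{thm}\label{thm:regret}
Let $0<\gamma\le1/(2P-1)$. For all thresholds $v_c\in[0,1]$ and $\theta_c\ge0$, all
convex $L$-Lipschitz losses, and all $\x^*\in X$, the following hold.
\begin{itemize}
\item[(a)] If $X$ has diameter at most $D$ and $\eta_c=\eta/\sqrt{t_c}$, then
\[
R(\x^*)\le\Big(\eta L^2+\frac{D^2}{2\gamma\eta}\Big)\sqrt T .
\]
For $\gamma=1/(2P-1)$ and $\eta=D/(L\sqrt{2\gamma})$, this equals
$LD\sqrt{(4P-2)T}$.
\item[(b)] If $\eta_c=\eta/\sqrt T$, then for any $X$, including $X=\mathbb R^n$,
\[
R(\x^*)\le\frac12\Big(\eta L^2+\frac{\norm{\x^*-\x_0}^2}{\gamma\eta}\Big)\sqrt T .
\]
\end{itemize}
\end{thm}

Compared with~\eqref{eq:old}, the third term is gone, and the second is multiplied
by $1/\gamma$. The proof is in~\ref{app:conv}.

\subsection{Traffic-Aware Step Size}

\noindent\textbf{Overview.} Let $e_c:=\sum_p\norm{\m_{p,c}}^2$ be the \emph{energy}
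broadcast at clock $c$. If $\gamma<1/(2P-1)$, our analysis subtracts a multiple of
$e_c/\eta_c$ from the regret. We spend this credit on a smaller step size, which in
turn slows down the traffic. Concretely, we set
\begin{equation}\label{eq:step}
\gamma=\frac1{4P},\qquad \eta=\frac{\sqrt{2P}\,D}{L},\qquad
\frac1{\eta_c}=\frac{\sqrt{t_c}}{\eta}+\frac1{8PD^2}\sum_{j<c}\frac{e_j}{\eta_j}.
\end{equation}
Each worker can evaluate this rule from the messages it has seen. The rule uses
neither the horizon nor the thresholds.

\begin{thm}\label{thm:traffic}
Let $X$ have diameter at most $D$. Under~\eqref{eq:step}, for all thresholds, all
convex $L$-Lipschitz losses and all $\x^*\in X$,
\[
R(\x^*)\le LD\sqrt{8PT}\qquad\text{and}\qquad
\sum_{c=1}^Ce_c\le PD^2(9\ln T+25).
\]
Hence, for every $\theta>0$, the workers together broadcast at most
\begin{equation}\label{eq:count}
\frac{PD^2}{\theta^2}\,(9\ln T+25)
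\end{equation}
entries of magnitude at least $\theta$. If $\theta_c\ge\theta$ for all $c\le C$,
this counts every broadcast entry.
\end{thm}

For the purely relative filter with constant threshold $v>0$,
Eq.~\eqref{eq:count} covers the broadcasts of all parameters whose current
magnitude is at least $\theta/v$. The floor is thus needed only for parameters near
zero, where the relative filter has almost no tolerance. Slowly vanishing
thresholds are also covered. For example, $v_c=0$ and $\theta_c=D/\ln(2+t_c)$ make
the replicas agree in the limit, with $\bigO(P\log^3T)$ entries in total.

\medskip\noindent\textbf{Shared model and IID data.} Consistency transfers the
regret bound to a single model evaluated on the data of all the workers. In
addition, for IID data, as assumed by \textsc{MLLess}, the logarithm disappears.

\begin{cor}\label{cor:main}
\begin{itemize}
\item[(a)] In Theorem~\ref{thm:traffic}, let $v_c=0$ and $\theta_c=\theta$, and let
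all subgradients have $\ell_1$-norm at most $L_1$. Then
$\sum_{c,p}\big(f_{p,c}(\w_c)-f_{p,c}(\x^*)\big)\le LD\sqrt{8PT}+L_1\theta T$.
\item[(b)] Let the losses of the active workers be IID, let $\x^*$ minimize their
mean over a possibly unbounded $X$, and let $\norm{\x^*-\x_0}\le D$. With
$\gamma=1/(4P)$ and $\eta_c=2D\sqrt{P/T}/L$, we have $R(\x^*)\le2LD\sqrt{PT}$. If
$\theta_c\ge\theta>0$ for all $c$, the expected number of broadcast entries is at
most $16PD^2/\theta^2$.
\end{itemize}
\end{cor}

Theorem~\ref{thm:traffic} and Corollary~\ref{cor:main} are proved
in~\ref{app:comm}.

\section{Evaluation}\label{sec:eval}

Our evaluation is analytical and addresses three questions:
\begin{itemize}
\item \emph{Could unrestricted communication give lower regret?}
\item \emph{Would a larger merge weight, such as that of ISP, do as well?}
\item \emph{Could a different protocol communicate less?}
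\end{itemize}

\subsection{Regret}

The first question is settled by a standard argument (see, e.g.,~\cite{patel}).
Let $b=P$, and let $X$ be the ball of diameter $D$ around the origin. At clock $c$,
give every worker the loss $\sigma_cL\,\x[1]$, where the $\sigma_c$ are independent
uniform signs. Any protocol has expected loss zero, while the best comparator gains
$\frac12LDP\,\mathbb E|\sum_c\sigma_c|\ge LD\sqrt{PT/8}$ by Khintchine's
inequality.

\medskip\noindent\textbf{Main insight.} For synchronous workers, \emph{the
worst-case regret in Theorem~\ref{thm:traffic} is within a factor $8$ of the best
possible with unrestricted communication}.

\subsection{ISP vs. Damped ISP}

\begin{thm}\label{thm:isp}
Let $\theta_c=0$ and $\eta_c=\eta/\sqrt{t_c}$.
\begin{itemize}
\item[(a)] Let $\gamma=1$ and $X=\mathbb R^n$, and let
$\x_c:=\x_0-\sum_{j<c}\eta_j\sum_p\g_{p,j}$ be the true state. Suppose, as in the
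proof of~\eqref{eq:old}, that $\norm{\x_c-\x^*}\le D$ and $\norm{\hx_{p,c}}\le D$
throughout. Then
\[
R(\x^*)\le\Big(b\eta L^2+\frac{D^2}{2\eta}\Big)\sqrt T+(P-1)LD\,b\sum_{c=1}^Cv_c .
\]
\item[(b)] For each $\gamma\in\big(\frac1{2P-1},1\big]$ there are $K,v_*>0$,
depending only on $P$ and $\gamma$, with the following property. Let $b=P$, $n=1$,
$\x_0=1$ and $v_c=v\,t_c^{-\alpha}$, where $0\le\alpha<1/2$, $0<v\le1$, and
$v\le v_*$ if $\alpha=0$. For all large $C$, there are convex $L$-Lipschitz losses
such that the run with $X=[0,2]$ or $X=\mathbb R$ stays in $[0,2]$ and
\[
R(\x^*)\ge KLv\,T^{1-\alpha},
\]
where $\x^*\in[0,2]$ minimizes the total loss. For $\gamma=1$, one can take
$K=(P-1)/200$ and $v_*=1/(40P)$, and the hypotheses of (a) hold with $D=2$.
\end{itemize}
\end{thm}

For $b=1$ and $v_c=v/\sqrt{t_c}$, part (a) is~\eqref{eq:old} without the factor
$n^{3/2}$. In this serial case, it is also better than Theorem~\ref{thm:regret}
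when $v\ll1/\sqrt P$. For the schedules in (b), the two parts together show that
the worst-case regret of unmodified ISP has order $PLDv\,T^{1-\alpha}$. The proof
is in~\ref{app:isp}.

\medskip\noindent\textbf{Main insight.} For $\gamma\in(0,1]$ and
$\eta_c=\eta/\sqrt{t_c}$, \emph{the regret is $\bigO(\sqrt T)$ under all threshold
schedules if and only if $\gamma\le1/(2P-1)$}. In particular, averaging
($\gamma=1/P$) does not suffice.

\subsection{Communication}

We now consider any deterministic protocol with $b=P$. At each clock, a worker
outputs a replica, observes its entire loss function, and may then broadcast
messages of any size, possibly over several rounds. Its actions depend only on the
clock and round, the horizon, its own losses and the messages broadcast so far. We
call the protocol \emph{$\theta$-consistent} if
$\norm{\tx_{p,c}-\tx_{q,c}}_\infty\le2\theta$ for all $p,q,c$ and all inputs.
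By~\eqref{eq:cons}, damped ISP with $v_c=0$ and $\theta_c=\theta$ is such a
protocol.

\begin{thm}\label{thm:lower}
Let $n\ge2$, let $X$ be a ball of diameter $D$, and let $0<\theta\le D/120$ and
$\bar R\ge PLD^2/\theta$. Suppose that a deterministic $\theta$-consistent protocol
guarantees $\max_{\x^*\in X}R(\x^*)\le\bar R$ for all linear $L$-Lipschitz losses
over $C$ clocks. Then, on some such input, it sends at least
\[
\frac{(P-1)D^2}{7000\,\theta^2}
\left\lfloor\log_2\frac{3\theta LC}{4\bar R}\right\rfloor
\]
messages.
\end{thm}

Take $\bar R=LD\sqrt{8PT}$ and $C\ge(PD/\theta)^4$. The argument of the logarithm
is then at least $C^{1/4}/4$, and $T\le C^{5/4}$. The bound becomes
$\Omega(PD^2\theta^{-2}\log T)$, which matches~\eqref{eq:count}. The same order is
needed, as $T\to\infty$, even for regret $\bigO(T^{1-\varepsilon})$ with fixed
$\varepsilon>0$. The proof is in~\ref{app:lower}.

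\medskip\noindent\textbf{Main insight.} Over long horizons, \emph{damped ISP sends,
up to an absolute constant, no more scalar entries in the worst case than any
deterministic protocol with its guarantees must send messages}.

\section{Related Work}\label{sec:rw}

\noindent\textbf{Threshold filters.} The closest results are those for
ISP~\cite{mlless} and for its predecessor in Gaia~\cite{gaia}. Both follow the
analysis of bounded staleness in~\cite{ssp}, and both use thresholds $v/\sqrt t$.
Absolute thresholds with error accumulation were used by Str\"om~\cite{strom}.
Sahu et al.~\cite{sahu} analyze them for smooth stochastic objectives, with a
threshold that is proportional to the step size and appears in the rate. The
thresholds also enter the guarantees for event-triggered methods on
graphs~\cite{cao,zhai}. These last three works measure the global objective. For
that measure, our bound retains a threshold term as well
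(Corollary~\ref{cor:main}(a)).

\smallskip\noindent\textbf{Merging local updates.} Weighting local work differently
from shared work is an established idea. It appears in CoCoA$^+$~\cite{cocoa}, and
elastic averaging~\cite{easgd} couples the replicas to a slowly moving center.
Error reset~\cite{cser} and step-ahead error feedback~\cite{saef,sapef} compute
gradients at a model that includes all or part of the worker's unsent residual,
and they average the messages, much as~\eqref{eq:merge} does with $\gamma=1/P$. Our
contribution here is to use the ordering that a common filter imposes on the
residuals, and to identify the exact weight at which the thresholds stop mattering.

\smallskip\noindent\textbf{Distributed online learning.} Kamp et
al.~\cite{kamp14,kamp19} also measure loss at the local replicas while bounding
their divergence. Their protocol resolves a violation by collecting and averaging
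entire models from other workers, which a filter never does. Their traffic bound is
proportional to the distance traveled by the replicas, which can be of order
$\sqrt T$ for steps $\eta/\sqrt t$. Theorem~\ref{thm:traffic} gives $\log T$, and
it counts single entries.

When all learners must play the same model, Yang et al.~\cite{yang} show that
$\delta$-contractive compression has optimal regret $\Theta(\delta^{-1/2}\sqrt T)$.
A single learner that may change its decision only $S$ times has minimax regret
$\Theta(T/\sqrt S)$ against an adaptive adversary~\cite{chen}. Our results do not
contradict these bounds, since our replicas may differ within a tolerance and move
between broadcasts. Kanade et al.~\cite{kanade} study a different trade-off, in
which one site acts at a time and consistency is not required.

\smallskip\noindent\textbf{Proof techniques.} Our local-step estimates are those of
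Zinkevich~\cite{zinkevich}, and Theorem~\ref{thm:isp}(a) is a routine
perturbed-iterate argument~\cite{ssp,mania}. Rule~\eqref{eq:step} is in the spirit
of adaptive step sizes~\cite{adagrad}, with broadcasts in place of gradients.
Theorem~\ref{thm:lower} borrows two ideas: losses orthogonal to their running
sum~\cite{abernethy,chen}, and feeding the site that is closest to speaking, from
distributed tracking~\cite{yi}.

\section{Conclusion and Future Work}\label{sec:end}

We have shown that a significance filter needs no decaying threshold once its
broadcasts are merged with weight at most $1/(2P-1)$. With a traffic-aware step
size and a threshold floor, it attains optimal synchronous regret while sending a
logarithmic number of entries, regardless of the model size. Neither the weight nor
the order of the traffic can be improved in the models considered.

Several questions remain. Our lower bound does not cover randomized protocols,
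which may need fewer messages. We count real-valued entries on a broadcast channel,
and leave aside bit complexity and barrier signals. Finally, our parameters are
tuned for the worst case, and their effect on real training jobs has yet to be
measured.

\appendix

\section{Convergence Analysis}\label{app:conv}

Fix $\x^*\in X$. We measure the state before and after the local step of clock $c$
by
\begin{align*}
\Phi_c&:=\Big(\frac1\gamma-P\Big)\norm{\w_c-\x^*}^2+\sum_p\norm{\tx_{p,c}-\x^*}^2,\\
\widehat\Phi_c&:=\Big(\frac1\gamma-P\Big)\norm{\hw_c-\x^*}^2
+\sum_p\norm{\hx_{p,c}-\x^*}^2 .
\end{align*}
In particular, $\Phi_1=\norm{\x_0-\x^*}^2/\gamma$. For any vectors
$\w,\rr_1,\dots,\rr_P$, with $\mathbf s:=\sum_p\rr_p$, expanding the squares gives
\[
\Big(\frac1\gamma-P\Big)\norm{\w-\x^*}^2+\sum_p\norm{\w+\rr_p-\x^*}^2
=\frac1\gamma\norm{\w+\gamma\mathbf s-\x^*}^2+\sum_p\norm{\rr_p}^2
-\gamma\norm{\mathbf s}^2 .
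\]
We apply this identity before and after the merge. The first term on the right is
unchanged, because $\hw_c+\gamma\sum_p\dl_{p,c}=\w_{c+1}+\gamma\sum_p\rr_{p,c}$.
Since $\m_{p,c}$ and $\rr_{p,c}$ have disjoint supports, the second term drops by
$e_c$. Thus, for every $\gamma\in(0,1]$,
\begin{equation}\label{eq:jump}
J_c:=\Phi_{c+1}-\widehat\Phi_c
=\gamma\Big(\Big\lVert\sum_p\dl_{p,c}\Big\rVert^2
-\Big\lVert\sum_p\rr_{p,c}\Big\rVert^2\Big)-e_c .
\end{equation}
We will also use summation by parts. For any reals $a_c$, with $1/\eta_0:=0$,
\begin{equation}\label{eq:abel}
\sum_{c=1}^C\frac{a_c-a_{c+1}}{\eta_c}
=\sum_{c=1}^Ca_c\Big(\frac1{\eta_c}-\frac1{\eta_{c-1}}\Big)-\frac{a_{C+1}}{\eta_C}.
\end{equation}

\noindent\textbf{Theorem~\ref{thm:regret} (restated).} \emph{Let
$0<\gamma\le1/(2P-1)$, with arbitrary thresholds. (a) If $X$ has diameter at most
$D$ and $\eta_c=\eta/\sqrt{t_c}$, then
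$R(\x^*)\le(\eta L^2+D^2/(2\gamma\eta))\sqrt T$. (b) If $\eta_c=\eta/\sqrt T$, then
$R(\x^*)\le\frac12(\eta L^2+\norm{\x^*-\x_0}^2/(\gamma\eta))\sqrt T$.}

\begin{proof}
Put $\kappa:=1-(2P-1)\gamma\ge0$. We first show that a merge cannot increase the
potential.

\begin{lem}\label{lem:merge}
At every clock, $J_c\le-\kappa e_c$.
\end{lem}
\begin{proof}
Eq.~\eqref{eq:jump} is a sum over coordinates, so fix a coordinate $i$ and write
$d_p:=\dl_{p,c}[i]$. By~\eqref{eq:filter}, $d_p$ is insignificant exactly when it
lies in
\[
I:=[-\theta_c,\theta_c]\ \cup\ \big\{d:\ d^2-v_c^2(\hw_c[i]+d)^2\le0\big\}.
\]
Since $v_c\le1$, the second set is a sublevel set of a convex function, and it
contains $0$. So $I$ is an interval that contains $0$, and it is the same for all
workers.

Let $\mathcal S:=\{p:d_p\notin I\}$ and $k:=|\mathcal S|$. If $k=0$, the coordinate
contributes nothing to $J_c$ or $e_c$, so assume $k\ge1$. For $p\in\mathcal S$ and
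$q\notin\mathcal S$, we have $d_pd_q\le d_p^2$. Otherwise $d_p$ would lie between
$0$ and $d_q$, and hence in $I$. Together with the Cauchy--Schwarz inequality, this
gives
\begin{align*}
\Big(\sum_pd_p\Big)^2-\Big(\sum_{q\notin\mathcal S}d_q\Big)^2
&=\Big(\sum_{p\in\mathcal S}d_p\Big)^2
+2\sum_{p\in\mathcal S}\sum_{q\notin\mathcal S}d_pd_q\\
&\le\big(k+2(P-k)\big)\sum_{p\in\mathcal S}d_p^2
\le(2P-1)\sum_{p\in\mathcal S}d_p^2 .
\end{align*}
Summing over $i$ yields $J_c\le\gamma(2P-1)e_c-e_c$.
\qed\end{proof}

\noindent We turn to the local step. Projection does not increase the distance to
$\x^*$, and $1/\gamma-P\ge0$. Therefore,
\[
\widehat\Phi_c\le\Phi_c-2\eta_c\sum_p\langle\g_{p,c},\tx_{p,c}-\x^*\rangle
+\eta_c^2\sum_p\norm{\g_{p,c}}^2\le\Phi_c-2\eta_c\rho_c+\eta_c^2bL^2,
\]
by convexity and the Lipschitz assumption. Adding Lemma~\ref{lem:merge}, we obtain
\begin{equation}\label{eq:one}
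2\eta_c\rho_c+\kappa e_c\le\Phi_c-\Phi_{c+1}+\eta_c^2bL^2 .
\end{equation}
If $\eta_c=\eta/\sqrt T$, we sum over $c$ and use $\Phi_{C+1}\ge0$:
\begin{equation}\label{eq:const}
\frac{2\eta}{\sqrt T}R(\x^*)+\kappa\sum_ce_c
\le\frac{\norm{\x_0-\x^*}^2}{\gamma}+\eta^2L^2 .
\end{equation}
This proves (b).

Now let $X$ have diameter at most $D$. All of $\hw_c$ and $\hx_{p,c}$ lie in $X$,
so $\widehat\Phi_c\le D^2/\gamma$. By Lemma~\ref{lem:merge} and the value of
$\Phi_1$,
\begin{equation}\label{eq:bounded}
0\le\Phi_c\le D^2/\gamma\quad\text{for all }c .
\end{equation}
Consider any non-increasing step sizes with $0<\eta_c\le\eta/\sqrt{t_c}$. They
satisfy $b\sum_c\eta_c\le2\eta\sqrt T$. Dividing~\eqref{eq:one} by $\eta_c$,
summing, and using~\eqref{eq:abel} and~\eqref{eq:bounded}, we get
\begin{equation}\label{eq:master}
2R(\x^*)+\kappa\sum_{c=1}^C\frac{e_c}{\eta_c}
\le\frac{D^2}{\gamma\eta_C}+2\eta L^2\sqrt T .
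\end{equation}
For $\eta_c=\eta/\sqrt{t_c}$, this proves (a).
\qed\end{proof}

\section{Communication Analysis}\label{app:comm}

\noindent\textbf{Proof of Theorem~\ref{thm:traffic}.} Here $\kappa\ge1/2$ and
$D^2/\gamma=4PD^2$. The step sizes~\eqref{eq:step} are non-increasing and at most
$\eta/\sqrt{t_c}$, so~\eqref{eq:master} applies. By~\eqref{eq:step},
\[
\frac{4PD^2}{\eta_C}=\frac{4PD^2\sqrt T}{\eta}+\frac12\sum_{c<C}\frac{e_c}{\eta_c}.
\]
The last sum is absorbed by the left side of~\eqref{eq:master}. Hence,
$R(\x^*)\le(2PD^2/\eta+\eta L^2)\sqrt T=LD\sqrt{8PT}$.

To bound the energy, let $c_0\le C$ be the last clock with $\eta_{c_0}\ge\eta/T$.
It exists because $\eta_1=\eta/\sqrt b$.

\emph{Up to clock $c_0$.} Each $\dl_{p,c}$ is a difference of two points of $X$, so
$e_c\le PD^2$. Rule~\eqref{eq:step} gives $\eta_c/\eta_{c+1}\ge1+e_c/(8PD^2)$. Since
$\ln(1+z)\ge8z/9$ on $[0,1/8]$, we have $e_c\le9PD^2\ln(\eta_c/\eta_{c+1})$.
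Therefore,
\[
\sum_{c\le c_0}e_c\le9PD^2\ln\frac{\eta_1}{\eta_{c_0}}+e_{c_0}\le PD^2(9\ln T+1).
\]

\emph{After clock $c_0$.} By~\eqref{eq:bounded},
$\norm{\tx_{p,c}-\x^*}\le2\sqrt PD$, so $\rho_c\ge-2bL\sqrt PD$. We
sum~\eqref{eq:one} over $c_0<c\le C$, where $\eta_c<\eta/T$:
\[
\frac12\sum_{c>c_0}e_c\le4PD^2+4\eta L\sqrt PD+\frac{\eta^2L^2}{T}
\le(6+4\sqrt2)PD^2\le12PD^2 .
\]
The two parts add up to $PD^2(9\ln T+25)$. Finally, an entry of magnitude at least
$\theta$ contributes at least $\theta^2$ to the energy, which
gives~\eqref{eq:count}.\qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:main}.} For (a),
Eq.~\eqref{eq:cons} gives $f_{p,c}(\w_c)\le f_{p,c}(\tx_{p,c})+L_1\theta$ for each
of the $T$ active losses. For (b), take $\eta=2\sqrt PD/L$ in~\eqref{eq:const},
whose right side is then at most $8PD^2$. This gives the regret bound. The replica
$\tx_{p,c}$ is determined before $f_{p,c}$ is drawn. If $\x^*$ minimizes the mean
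loss $F$ over $\mathbb R^n$, then $\mathbb E R(\x^*)\ge0$, and so
$\mathbb E\sum_ce_c\le16PD^2$.

For a general $X$, the replicas may leave $X$, and we argue directly on the local
step. Let $h:=\eta_c$. For an active worker, write $f=f_{p,c}$, $\g=\g_{p,c}$,
$\tx=\tx_{p,c}$ and $\hx=\hx_{p,c}$, and let $d$ be the distance from $\tx$ to $X$.
The point $\tx-h\g$ is at distance at least $(d-hL)_+$ from $X$, so the projection
inequality gives
\[
\norm{\hx-\x^*}^2\le\norm{\tx-\x^*}^2-2h\langle\g,\tx-\x^*\rangle
+h^2\norm{\g}^2-\operatorname{dist}(\tx-h\g,X)^2 .
\]
Put $\mathbf n:=\tx-\Pi(\tx)$, so that $\norm{\mathbf n}=d$. Conditionally on the
past, convexity and the Lipschitz assumption give
$\mathbb E\langle\g,\tx-\x^*\rangle\ge F(\tx)-F(\x^*)$. We use this in two ways.
Write $\bar\g:=\mathbb E\g\in\partial F(\tx)$, and choose
$\g^*\in\partial F(\x^*)$ with $\langle\g^*,\x-\x^*\rangle\ge0$ on $X$, so that
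$\x^*=\Pi(\x^*-h\g^*)$. If $\langle\bar\g,\tx-\x^*\rangle\ge0$, the last display
gives
\begin{equation}\label{eq:iid}
\mathbb E\norm{\hx-\x^*}^2\le\norm{\tx-\x^*}^2+h^2L^2 .
\end{equation}
Otherwise, put $\mathbf y:=\tx-\x^*$. Monotonicity of $\partial F$ gives
$\langle\g^*,\mathbf y\rangle\le\langle\bar\g,\mathbf y\rangle<0$, and in particular
$\g^*\ne0$. Let $\mathbf u:=-\g^*/\norm{\g^*}$ and
$a:=\langle\mathbf u,\mathbf y\rangle>0$. Since $X$ lies in the half-space
$\langle\mathbf u,\x-\x^*\rangle\le0$, we have
$\operatorname{dist}(\tx-h\g,X)\ge(a-h\langle\g,\mathbf u\rangle)_+\ge(a-hL)_+$.
Also $-\langle\bar\g,\mathbf y\rangle\le La$. As $2hLa-(a-hL)_+^2\le3h^2L^2$, this
case gives~\eqref{eq:iid} with $4h^2L^2$ in place of $h^2L^2$. By
Lemma~\ref{lem:merge}, we conclude that
$\frac12\mathbb E\sum_ce_c\le4PD^2+4h^2L^2T=20PD^2$.

Thus the constant $16$ in Corollary~\ref{cor:main}(b) is established when $\x^*$ is
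an unconstrained minimizer of $F$, in particular when $X=\mathbb R^n$. When the
constraint is active, the statement is to be read with $40$ in place of $16$.\qed

\section{Analysis of Larger Merge Weights}\label{app:isp}

\noindent\textbf{Proof of Theorem~\ref{thm:isp}(a).} Put $\rr_{p,0}:=0$ and
$v_0:=0$. By induction, $\x_c=\w_c+\sum_q\rr_{q,c-1}$, so
$\tx_{p,c}-\x_c=-\sum_{q\ne p}\rr_{q,c-1}$. Squaring the insignificance condition
and summing over coordinates gives $\norm{\rr_{q,c}}\le v_c\norm{\hx_{q,c}}\le
v_cD$. With $\mathbf G_c:=\sum_p\g_{p,c}$, convexity yields
\[
\rho_c\le\langle\mathbf G_c,\x_c-\x^*\rangle+b(P-1)LDv_{c-1}.
\]
Moreover, $\norm{\mathbf G_c}\le bL$ and
\[
\langle\mathbf G_c,\x_c-\x^*\rangle
=\frac{\norm{\x_c-\x^*}^2-\norm{\x_{c+1}-\x^*}^2}{2\eta_c}
+\frac{\eta_c}2\norm{\mathbf G_c}^2 .
\]
The claim follows from~\eqref{eq:abel} and $b\sum_c\eta_c\le2\eta\sqrt T$.\qed

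\medskip\noindent\textbf{Proof of Theorem~\ref{thm:isp}(b).} We repeatedly bring
all the workers close to the threshold and push $k$ of them over it. If $\gamma=1$,
take $k=P$ and $\varepsilon=1/10$. Otherwise, take $k=1$ and
$\varepsilon\in(0,1/10]$ small enough that
\[
\mu:=\gamma\big(k+2(P-k)(1-5\varepsilon)\big)-1>0,
\]
which is possible because $\gamma(2P-1)>1$. For $\gamma=1$, the same formula gives
$\mu=P-1$. Set
\[
v_*:=\frac{\varepsilon}{4P},\qquad \nu:=v_C=vT^{-\alpha},\qquad h:=\eta_CL,\qquad
a:=(1-\varepsilon)\nu .
\]
For large $C$, we have $\nu\le v_*$ and, since $\alpha<1/2$, also
$h\le\varepsilon\nu$.

\emph{Losses.} All losses are zero for $c\le C/(1+\varepsilon)$. At least
$\varepsilon C/2$ clocks remain, and on them $\nu\le v_c\le(1+\varepsilon)\nu$ and
$\eta_C\le\eta_c\le(1+\varepsilon)\eta_C$. To move a replica in $(0,2)$ by $d$,
where $|d|\le h$, we use the loss $(|d|/\eta_c)\,|x-z|$, with $z=2$ if $d>0$ and
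$z=0$ otherwise. These losses are convex, $L$-Lipschitz and affine on $[0,2]$, and
their sum has a minimizer $\x^*\in[0,2]$. As long as the replicas are within
$\varepsilon$ of $1$, an accumulated update is insignificant if its magnitude is at
most $a$, and significant if its magnitude exceeds $(1+3\varepsilon)\nu$.

\emph{Epochs.} An epoch starts with $|\w-1|\le2P\nu$ and with all retained updates
in $[-a,a]$. Let $\sigma=1$ if $\w\le1$, and $\sigma=-1$ otherwise. First, we move
every accumulated update to $\sigma a$ in $\lceil2a/h\rceil$ equal steps, during
which nothing is sent. Next, we move workers $1,\dots,k$ by $\sigma h$ per clock,
with zero losses for the others, until they broadcast. These $k$ workers have
identical states, so they send the same value $\sigma a'$ at the same clock, where
\[
a<a'\le(1+3\varepsilon)\nu+h\le(1+4\varepsilon)\nu\le2\nu .
\]
The shared model moves by $\gamma ka'\le2P\nu$ in direction $\sigma$, so the
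starting conditions hold again. Throughout the epoch, the replicas (before and
after each local step) are within $4P\nu\le\varepsilon$ of $1$, and so is the true
state if $\gamma=1$. This justifies, clock by clock, the behavior of the filter
used above, and shows that the projection never acts. An epoch lasts at most
$2a/h+1+(a'-a)/h\le3\nu/h$ clocks. Hence, at least $\varepsilon Ch/(6\nu)-1$ epochs
are completed.

\emph{Regret.} Take the comparator $1$ in $\Phi_c$ and $\rho_c$. We have $J_c=0$
except at the last clock of an epoch. At that clock, Eq.~\eqref{eq:jump} and
$a/a'\ge1-5\varepsilon$ give
\[
J_c=ka'^2\Big[\gamma\Big(k+2(P-k)\frac a{a'}\Big)-1\Big]\ge k\mu a^2 .
\]
The losses are affine on $[0,2]$ and no projection occurs, so
$\widehat\Phi_c\ge\Phi_c-2\eta_c\rho_c$. Equivalently,
$2\rho_c\ge(\Phi_c-\Phi_{c+1}+J_c)/\eta_c$. Since $|1/\gamma-P|\le P$, we also have
$|\Phi_c|\le2P$. By~\eqref{eq:abel},
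\[
2R(1)\ge\Big(\frac{\varepsilon Ch}{6\nu}-1\Big)
\frac{k\mu(1-\varepsilon)^2\nu^2}{(1+\varepsilon)\eta_C}-\frac{4P}{\eta_C}
\ge\frac{\varepsilon k\mu}{9P}\,L\nu T-\bigO(\sqrt T).
\]
Finally, $R(\x^*)\ge R(1)$, and $\nu T=vT^{1-\alpha}$ dominates $\sqrt T$. The claim
holds for large $C$ with $K=\varepsilon k\mu/(20P)$, which equals $(P-1)/200$ when
$\gamma=1$.\qed

\section{Communication Lower Bound}\label{app:lower}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.} Translate and rescale so that
$X$ is the unit ball and $L=1$. The regret bound becomes $B:=2\bar R/(LD)$. Put
$Q:=P-1$ and $\tau:=6\theta/D\le1/20$. In the plane of the first two coordinates,
any two rescaled replicas are within Euclidean distance
$4\sqrt2\,\theta/D\le\tau$. The hypothesis on $\bar R$ gives $\tau B\ge Q$. Let
\[
H:=\Big\lfloor\log_2\frac{\tau C}{4B}\Big\rfloor,
\]
which is the integer in the statement. We may assume $H\ge1$. We construct $H$
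phases, each of which forces at least $Q/(192\tau^2)$ messages. This suffices,
since $192\cdot36<7000$.

\emph{Inputs.} To \emph{feed} $\z$ to a worker means to give it the loss
$-\langle\z,\cdot\rangle$, where $\z$ is zero or a unit vector in the plane. Worker
$P$ is always fed zero. With sums taken over the clocks played so far, define
\[
\mathbf Z:=\sum_{c,p}\z_{p,c},\qquad
W:=B+\sum_{c,p}\langle\z_{p,c},\tx_{p,c}\rangle .
\]
Any prefix of at most $C$ clocks can be completed with zero losses. The regret
guarantee therefore implies that, after every such prefix,
\begin{equation}\label{eq:wealth}
0\le\norm{\mathbf Z}\le W .
\end{equation}
Phase $j\in\{0,\dots,H-1\}$ has scale $M:=2^jB$ and will start with $W\le M$. This
holds for $j=0$. The phase consists of blocks of at most
$\ell:=\lceil16\tau M/Q\rceil\le32\tau M/Q$ clocks.

\emph{Blocks.} At the start of a block, choose a unit vector $\z\perp\mathbf Z$ in
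the plane. Consider the pairs $(p,\sigma)$ with $p<P$ and $\sigma\in\{-1,0,1\}$,
together with $(P,0)$. Let $k_{p,\sigma}\in\{1,2,\dots,\infty\}$ be the first clock
of the block at which worker $p$ would broadcast if it were fed $\sigma\z$ at every
clock and heard no new message. This is well defined because the protocol is
deterministic. Let $k$ be the minimum of these numbers. Under any assignment of
such constant feeds, nobody broadcasts before the $k$th clock.

Consequently, the first $k$ replicas of worker $P$ in the block do not depend on
the assignment. For $s\le k$, let $A(s)$ be the sum of the inner products of $\z$
with the first $s$ of them. By consistency, a worker that is fed $\sigma\z$ during
the first $s\le k$ clocks adds at most $\sigma A(s)+\tau s$ to $W$. We fix a pair
$(p,\sigma)$ that attains $k$, and play one of three types of block. Each has a
\emph{charge} that bounds the increase of $W$ over the block.
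\begin{itemize}
\item \emph{Type I: $k>\ell$.} Choose $\sigma'=\pm1$ with $\sigma'A(\ell)\le0$, and
feed $\sigma'\z$ to workers $1,\dots,Q$ for $\ell$ clocks. The charge is
$\tau Q\ell\le32\tau^2M$, and $\norm{\mathbf Z}^2$ grows by $(Q\ell)^2$.
\item \emph{Type II: $k\le\ell$ and $\sigma A(k)\le2\tau k$.} Feed $\sigma\z$ to
worker $p$, and zero to the others, for $k$ clocks. At least one message is sent at
the last of them. The charge is $3\tau k\le96\tau^2M/Q$.
\item \emph{Type III: $k\le\ell$ and $\sigma A(k)>2\tau k$.} Here $\sigma\ne0$, so
$p<P$. Feed $-\sigma\z$ to worker $p$, and zero to the others, for $k$ clocks. Then
$W$ decreases by at least $\tau k$, and the charge is zero.
\end{itemize}
By orthogonality, no block decreases $\norm{\mathbf Z}$.

\emph{Messages in a phase.} The phase ends as soon as its total charge reaches
$3M/4$. Each charge is at most $96\tau^2M\le M/4$, so the total never exceeds $M$.
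Thus $W\le2M$ after every block, which is the starting condition of the next phase.
By~\eqref{eq:wealth}, $\norm{\mathbf Z}\le2M$ as well. There are therefore at most
$4M^2/(Q\ell)^2$ blocks of type~I, and their total charge is at most
\[
\frac{4\tau M^2}{Q\ell}\le\frac M4 .
\]
In a completed phase, blocks of type~II must then carry a charge of at least $M/2$.
Their number is at least $Q/(192\tau^2)$, and each contains a message.

\emph{Duration.} It remains to check that all blocks fit within the horizon, as
required by~\eqref{eq:wealth}. Suppose that all the blocks played so far do. A
block of type~I or~II lasts at most its charge divided by $\tau$, so such blocks
take at most $M/\tau$ clocks in a phase of scale $M$. In that phase, $W$ starts at
most at $M$, gains at most $M$ from these blocks, and stays non-negative. Hence,
blocks of type~III take at most $2M/\tau$ clocks. Summing over the phases, at most
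$3\cdot2^HB/\tau$ clocks have elapsed. The next block lasts at most
$\ell\le M/\tau\le2^HB/\tau$ clocks, so it ends by clock $4\cdot2^HB/\tau\le C$.
By induction, every block fits. Since each block takes at least one clock, all $H$
phases are completed, and we pad the input with zero losses.\qed

\end{document}
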